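# On the Cost of Bounded Degree in Least Loaded Server Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Late binding and replication with cancellation-on-start both implement the LL($d$) policy, under which a job goes to the server with the least work among $d$ sampled servers. The mean-field analysis of this policy assumes that any $d$ servers can be sampled together. We study large networks in which only certain sets can be sampled, assuming Poisson arrivals and equal sampling rates for all servers.

For every $d\ge2$ and every job size distribution with finite variance, we show that sufficiently strong spectral expansion gives a limiting mean waiting time of $\theta^{-1}\log\frac1{1-\rho}+O(1)$, uniformly in the load $\rho$. The explicit constant $\theta$ is the same as in the fully connected system. A fixed degree therefore suffices to come within an additive constant of the fully connected delay at all loads. This degree must depend on the job size distribution.

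For $d=2$, exponential job sizes and ties resolved in favor of the longest idle server, we give an exact criterion for regular graphs that converge locally to an infinite vertex-transitive graph. The mean waiting time is asymptotic to its mean-field value as $\rho\to1$ if and only if the random walk on the limit graph is transient.

## 1 Introduction

A dispatcher that uses late binding [18] leaves reservations at $d$ servers and gives the job to the first one that asks for it. When communication delays are negligible, this is the LL($d$) policy. Building on the asymptotic independence proved by Bramson, Lu and Prabhakar [4], Hellemans and Van Houdt [13] derived an integral equation for its limiting workload distribution and solved it for exponential job sizes. In that case the mean waiting time grows like $\frac1{d-1}\log\frac1{1-\rho}$ [14], compared with $\frac1{1-\rho}$ under random assignment. Shneer and Stolyar [22] extended asymptotic independence to a wider class of workload-based policies.

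These results require that any $d$ servers can be sampled together. In practice a dispatcher may be connected to few servers, and the data that a job needs may be stored on few of them. For queue length based policies with exponential job sizes, the mean-field limit survives such constraints on suitable networks whose degrees tend to infinity [6, 16, 21]. Bounded degrees have been studied by approximation and simulation [12]. For redundancy systems, Cardinaels, Borst and van Leeuwaarden compared constrained and uniform sampling in small systems and in light traffic [7], and proved resource pooling in heavy traffic for a fixed number of servers [8]. For balls and bins on graphs, potential functions bound the imbalance in terms of expansion [17, 19].

We ask whether a large network of *bounded* degree can match the mean-field delay as the load approaches one. There is reason to expect that it cannot. Two neighboring servers with little work compete for a fixed fraction of their jobs, so an argument based on worst-case expansion loses a constant factor. The usual tools are also unavailable. Neighboring workloads do not decouple, and the dynamics does not preserve the coordinatewise order: a job of size 3 turns the workloads $(0,1)$ and $(2,1)$ into $(3,1)$ and $(2,4)$.

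We consider balanced networks, in which all servers are sampled equally often, and let the number of servers tend to infinity at a fixed load. Let the job size $X$ have mean one, put $\ell=\log\frac1{1-\rho}$, and let $\theta>0$ solve $\theta=d(1-\mathbb Ee^{-\theta X})$. We prove the following.

1. If $X$ has finite variance and the second singular value of the network is below an explicit threshold, then the waiting time is within $O(1)$ of $\ell/\theta$ in mean, uniformly in $\rho$ (Theorem 4.1). Networks of fixed degree meet this condition. Neither the mean-field limit nor any balanced network does better than $\ell/\theta-O(1)$ (Theorem 3.2).
2. No single degree works for all job sizes. For any degree bound, a suitable hyperexponential distribution makes the heavy-traffic delay exceed $\ell/\theta$ by an arbitrarily large factor (Theorem 5.1).
3. For $d=2$, exponential job sizes, longest-idle tie-breaking and regular graphs with an infinite vertex-transitive local limit, the mean-field delay is attained to first order exactly when that limit is transient (Theorem 6.1). Three-dimensional tori and 3-regular graphs of growing girth attain it, while two-dimensional tori do not.

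Section 2 defines the model and Section 3 collects the basic identities and the lower bound. Sections 4, 5 and 6 prove the three results in turn. Section 7 lists some remaining questions.

## 2 Model description

There are $N$ servers of unit speed, each serving its jobs in FCFS order. Fix $d\ge2$. A *balanced network* is a collection of $d$-element sets $e$ of servers, with weights $w_e>0$ such that $\sum_{e\ni i}w_e=d$ for every server $i$. Thus $\sum_ew_e=N$.

Jobs of type $e$ arrive as a Poisson process of rate $\rho w_e$, where $0<\rho<1$, and join a server in $e$ with the least workload. Ties may be broken by any rule that does not use the size of the incoming job or the future. Job sizes are i.i.d. copies of $X>0$, with cdf $G$, ccdf $\bar G$, $\mathbb EX=1$ and $\mathbb EX^2<\infty$.

Throughout, the system is stationary. The types contained in a set $A$ of servers have total rate at most $\rho|A|$, so a stationary regime exists under uniform tie-breaking [9]. Sections 3 to 5 apply to any stationary regime.

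Let $Y$ have density $\bar G$ and be independent of everything else, so that $\mathbb EY=\mathbb EX^2/2$. We write
$$\varepsilon=1-\rho,\qquad \ell=\log(1/\varepsilon),\qquad \hat G(\alpha)=\mathbb Ee^{-\alpha Y}=\frac{1-\mathbb Ee^{-\alpha X}}{\alpha}.$$
The constant $\theta$ is the unique positive solution of $d\hat G(\theta)=1$.

Put $D=d(d-1)$ and define a symmetric stochastic matrix by
$$P_{ii}=0,\qquad P_{ij}=\frac1D\sum_{e\ni i,j}w_e\quad(i\ne j).$$
Let $\gamma$ be the operator norm of $P$ on the vectors with zero sum. Testing with the difference of two coordinate vectors shows that $P_{ij}\le\gamma$. The fully connected network has $\gamma=1/(N-1)$.

The workload vector is $v$, and $\langle x\rangle=\frac1N\sum_ix_i$ denotes an average over the servers. We set $\bar v=\langle v\rangle$ and let $I$ be the fraction of idle servers. Finally, $V$ is the workload of a uniformly chosen server, and $W$ is the least workload in a set $e$ chosen with probability $w_e/N$. As arrivals are Poisson, $W$ is distributed as the waiting time of a job.

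## 3 Stationary workload distribution

Let $\lambda_i$ be the current rate at which jobs join server $i$. This server receives every job of type $e\ni i$ unless another member of $e$ has at most as much work. Hence
$$\rho d-Db_i\le\lambda_i\le d,\qquad\text{where } b_i=\sum_jP_{ij}1_{\{v_j\le v_i\}}.\tag{1}$$
Writing $\delta_i$ for the $i$-th coordinate vector, the drift of a $C^1$ function $\Phi$ is
$$\mathcal A\Phi=-\sum_{i:v_i>0}\partial_i\Phi(v)+\sum_i\lambda_i\,\mathbb E_X[\Phi(v+X\delta_i)-\Phi(v)].$$
If $\nabla\Phi$ is bounded, then $\Phi(v(1))-\Phi(v(0))$ is an integrable difference of two variables with the same law. It therefore has mean zero, and Dynkin's formula gives
$$\mathbb E\,\mathcal A\Phi=0.\tag{2}$$
We repeatedly use the identity $\mathbb E[\psi(x+X)-\psi(x)]=\mathbb E\psi'(x+Y)$.

**Lemma 3.1.** *On every balanced network,*
$$\mathbb P(V\le s)=\varepsilon+\rho\,\mathbb P(W+Y\le s),\qquad s\ge0,\tag{3}$$
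*and $\mathbb EV-\mathbb EY\le\mathbb EW\le\mathbb EV\le\mathbb EY/\varepsilon$.*

*Proof.* Applying (2) to $\langle\psi(v)\rangle$ gives $\mathbb E[\psi'(V);V>0]=\rho\,\mathbb E\psi'(W+Y)$ for every bounded continuous $\psi'$. This proves (3).

By balance, a uniformly chosen member of the random set $e$ is a uniformly chosen server. So $W$ is stochastically smaller than $V$, and $\mathbb P(V>s)\le\rho\,\mathbb P(V+Y>s)$. By iteration, $V$ is stochastically smaller than a sum of geometrically many copies of $Y$, with $\rho/\varepsilon$ terms on average. The remaining inequality follows from $\mathbb EV=\rho(\mathbb EW+\mathbb EY)$. ∎

Since $\mathbb EV$ and $\mathbb EX^2$ are finite, (2) also holds when $\nabla\Phi$ grows at most linearly.

The integral equation of [13] is (3) with $W$ equal to the minimum of $d$ independent copies of $V$. We denote the resulting waiting time by $W_{\rm mf}$.

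**Theorem 3.2.** *There is a constant $C=C(d,G)$ such that $\mathbb E(\ell/\theta-W)^+\le C$ for every balanced network and every $\rho<1$. The same bound holds for $W_{\rm mf}$.*

*Proof.* Let $F$ be the cdf of $V$. In both cases the union bound gives $\mathbb P(W\le s)\le dF(s)$, so $F(s)\le\varepsilon+d\,\mathbb EF(s-Y)$ for $s\ge0$. Iterating yields
$$F(s)\le\varepsilon\sum_{k\ge0}d^k\,\mathbb P(Y_1+\dots+Y_k\le s)=\varepsilon\int_{[0,s]}e^{\theta y}\,\mathcal U(dy),$$
where $\mathcal U$ is the renewal measure of the probability density $de^{-\theta y}\bar G(y)$. The remainder in the iteration vanishes because this series converges.

A renewal measure is uniformly bounded on intervals of length one. Hence $\mathbb P(W\le s)\le C\varepsilon e^{\theta s}$, and it remains to integrate over $0\le s\le\ell/\theta$. ∎

## 4 Expander networks

Define the threshold
$$\gamma^*=\frac{d\hat G(\theta/2)-1}{2d(d-1)}\in\Big(0,\frac1{2d}\Big).$$

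**Theorem 4.1.** *Let $d\ge2$, $\mathbb EX^2<\infty$ and $0<\gamma_0<\gamma^*$. There is a constant $C=C(d,G,\gamma_0)$ with the following property. For every $\rho<1$ and every sequence of balanced networks with $N\to\infty$ and $\gamma\le\gamma_0$,*
$$\limsup_{N\to\infty}\ \mathbb E\Big|W-\frac1\theta\log\frac1{1-\rho}\Big|\le C\qquad\text{and}\qquad\limsup_{N\to\infty}\mathbb EW\le\mathbb EW_{\rm mf}+C.$$

*Remark.* A fixed degree suffices. Take a $\Delta$-regular graph whose adjacency matrix $A$ has all nontrivial eigenvalues at most $3\sqrt\Delta$ in modulus. A random regular graph has this property with high probability [10]. Place a dispatcher and a server at each vertex, and let each dispatcher sample $d$ distinct servers uniformly among its $\Delta$ neighbors. Then
$$P=\frac{A^2-\Delta\,\mathrm{Id}}{\Delta(\Delta-1)},\qquad\gamma\le\frac8{\Delta-1},$$
so the theorem applies when $\Delta>1+8/\gamma^*$. For exponential job sizes, $\theta=d-1$ and $\gamma^*=1/(2d(d+1))$.

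The proof shows that the union bound in Theorem 3.2 loses little, because two neighbors are rarely far below the typical workload at the same time. We first show that there is a typical workload.

### 4.1 Spread of the workloads

**Lemma 4.2.** *Let $\Phi_0(v)=\min_z\langle|v-z|\rangle$. There is a constant $K_0=K_0(d,G)$ such that $\mathbb E(\Phi_0-K_0)^+\to0$ as $N\to\infty$, uniformly over $\rho\ge1/2$ and balanced networks with $\gamma\le1/2$.*

*Proof.* For $a>0$ define
$$\varphi_a(x)=\begin{cases}|x|^3/(3a^2),&|x|\le a,\\ |x|-2a/3,&|x|>a,\end{cases}\qquad\Phi_a(v)=\min_z\langle\varphi_a(v-z)\rangle.$$
Then $\Phi_a\to\Phi_0$ uniformly as $a\to0$, and $\Phi_a\to0$ pointwise as $a\to\infty$.

The function $\varphi_a(x)=a\varphi_1(x/a)$ is jointly convex and $C^1$. So $\Phi_a(v)$ is jointly convex, and it is touched from above by the $C^1$ function obtained by freezing a minimizer $z$. It is therefore $C^1$, with the same derivatives. Put $f_i=\varphi_a'(v_i-z)$ and $J_a=\langle|f|\rangle$. Then
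$$\langle f\rangle=0,\qquad z\ge0,\qquad0\le-\partial_a\Phi_a\le J_a.\tag{4}$$

Service contributes $-\langle f1_{\{v>0\}}\rangle=\langle f1_{\{v=0\}}\rangle\le0$ to $\mathcal A\Phi_a$. For arrivals, note that $\varphi_a'(x)=s|s|$, where $s$ is $x/a$ truncated to $[-1,1]$. Raising $x$ by $y\ge0$ raises $s$ by some $\tau\le\min(y/a,2)$. It raises $s|s|$ by at most
$$2|s|\tau+\tau^2\le\frac{s^2}{16d}+(1+16d)\tau^2.$$
Using $\lambda_i\le d$ and $\langle\lambda\rangle=\rho$, we obtain
$$\mathcal A\Phi_a\le\langle\lambda f\rangle+\frac{J_a}{16}+r(a),\qquad r(a)=(1+16d)\,\mathbb E\min(Y/a,2)^2.$$
Here $\int_0^\infty r(a)\,da=4(1+16d)\mathbb EY$ is finite.

Since $f_i$ is a nondecreasing function of $v_i$, we have $\langle\lambda f\rangle=\rho\sum_e\frac{w_e}N\min_{i\in e}f_i$. Bounding this minimum by the minimum over a random pair in $e$ gives
$$\langle\lambda f\rangle\le-\frac\rho{2N}\sum_{i,j}P_{ij}|f_i-f_j|\le-\frac{\rho(1-\gamma)}{2N^2}\sum_{i,j}|f_i-f_j|\le-\frac{J_a}8.$$
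The middle inequality holds for indicator vectors by the definition of $\gamma$, and in general by integration over level sets. The other two use $\langle f\rangle=0$. Thus
$$\mathcal A\Phi_a\le-J_a/16+r(a).\tag{5}$$
By (2), $\mathbb EJ_a\le16r(a)$, and (4) gives $\mathbb E\Phi_a\le16\int_a^\infty r$.

Now let the parameter decrease in time, $a(s)=a_0-s/16$. By (4) and (5), the process $\Phi_{a(s)}(v(s))$ has drift at most $r(a(s))$. With $K_0=16\int_0^\infty r$, this gives
$$\Phi_0(v(16a_0))\le\Phi_{a_0}(v(0))+K_0+\mathcal M,$$
where $\mathcal M$ is the compensated sum of the jumps. Jumps occur at rate $\rho N$ and have size at most $X/N$, so $\mathbb E\mathcal M^2\le16a_0\mathbb EX^2/N$. Taking $a_0=\sqrt N$ completes the proof. ∎

### 4.2 Pairs of lightly loaded servers

We fix parameters in the following order.

- Choose $\kappa$ with $2D\gamma_0<\kappa<d\hat G(\theta/2)-1$, and $R$ with $2D/\kappa<R<1/\gamma_0$. Then $R>1$ and $\beta:=R\gamma_0<1$.
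- Choose $0<\eta_-<\theta/2<\eta_+<\theta$ with $d\hat G(\eta_-)-\eta_+/\eta_->\kappa$.
- Choose $\sigma>0$ with $R^\sigma<e^{2\eta_+-\theta}$.
- Choose $t<\theta$ with $t\ge\max(2\eta_-,\eta_+)$ and $e^{\theta-t}\beta^\sigma<1$.
- Choose $\rho_0\in[1/2,1)$ with $\rho_0d\hat G(\eta_-)-\eta_+/\eta_-\ge\kappa$ and $\delta:=\rho_0d\hat G(t)-1>0$.

In this subsection $\rho\ge\rho_0$ and $\gamma\le\gamma_0$. For the rest of Section 4, the positive constants $c,C$ depend only on $d,G,\gamma_0$ and may change from line to line. Constants $C_h$ may also depend on a level $h$.

Call a positive $C^1$ function $\chi$ *admissible* if $\eta_-\le-\chi'/\chi\le\eta_+$. For such a function put $\xi_i=\chi(v_i)$ and
$$S_n[\chi]=\frac1N\sum_{i\ne j}(P^n)_{ij}\xi_i\xi_j,\qquad T_m[\chi]=\sum_{n=1}^mR^nS_n[\chi].$$
Omitting the diagonal is essential. Distinct servers never jump together, so the drift of $\xi_i\xi_j$ only involves exponents near $\theta/2$, at which there is slack.

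**Lemma 4.3.** *For every admissible $\chi$ and every $m\ge1$,*
$$\mathcal AT_m\le-cT_m+C\beta^m\langle\xi^2\rangle+CR^m\langle\xi\rangle^2.$$

*Proof.* Admissibility and (1) give
$$\mathcal A\xi_i\le\xi_i\big(\eta_+-\lambda_i\eta_-\hat G(\eta_-)\big)\le\eta_-\xi_i(-\kappa+Db_i).$$
For $i\ne j$ we have $\mathcal A(\xi_i\xi_j)=\xi_j\mathcal A\xi_i+\xi_i\mathcal A\xi_j$. Since $v_k\le v_i$ implies $\xi_i\le\xi_k$,
$$\xi_ib_i\le P_{ij}\xi_i+\sum_{k\ne j}P_{ik}\xi_k.$$
The term $k=j$ is kept apart so that no diagonal term is created. Multiply by $(P^n)_{ij}\xi_j$ and sum over $i\ne j$. As $DP_{ij}\le D\gamma_0\le\kappa/2$, we get
$$\mathcal AS_n\le2\eta_-\big(-\tfrac\kappa2S_n+DS_{n+1}\big).$$
Consequently
$$\mathcal AT_m\le2\eta_-\big(-(\tfrac\kappa2-\tfrac DR)T_m+DR^mS_{m+1}\big).$$
Finally, $S_{m+1}\le\frac1N\xi^{\mathsf T}P^{m+1}\xi\le\gamma_0^m\langle\xi^2\rangle+\langle\xi\rangle^2$. ∎

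We combine this with an exponential potential of the kind used in [19]. Let $M_\alpha=\langle e^{-\alpha v}\rangle$ and $B_\alpha=\langle e^{-\alpha v}b\rangle$. By (1),
$$\mathcal AM_\alpha\le\alpha\big((1-\rho d\hat G(\alpha))M_\alpha+DB_\alpha-I\big).\tag{6}$$
For $q\in(0,1)$, let $Q$ be the $\lceil qN\rceil$-th smallest workload.

**Lemma 4.4.** *There are $q_0=q_0(d,G,\gamma_0)>0$ and a $C^1$ function $L$, nonincreasing in each workload, such that $M_t\le L\le C$, each arrival changes $L$ by at most $C/N$, and*
$$\mathcal AL\le-cL+Ce^{-tQ}\qquad\text{for all }q\le q_0.$$

*Proof.* Take $\chi(s)=e^{-ts/2}$, which is admissible. Then $\langle\xi^2\rangle=M_t$ and $B_t\le S_1\le T_m$. Fewer than $qN$ workloads lie below $Q$, so the Cauchy–Schwarz inequality gives $\langle\xi\rangle^2\le2qM_t+2e^{-tQ}$.

For $L=M_t+KT_m$, Lemma 4.3 and (6) yield
$$\mathcal AL\le-\big(t\delta-KC\beta^m-2qKCR^m\big)M_t-(Kc-tD)T_m+2KCR^me^{-tQ}.$$
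Choose $K$ with $Kc\ge2tD$. Then choose $m$ large and $q_0$ small, so that the first bracket is at least $t\delta/2$. The other claims hold because $0<\xi_i\le1$ and an arrival changes each $S_n$ by at most $2/N$. ∎

The next lemma controls the pair term at the critical exponent $\theta$. It uses more steps of the walk for pairs that lie deeper below the level $h$.

**Lemma 4.5.** *For every $h\ge0$ there is a $C^1$ function $\Lambda$, nonincreasing in each workload, such that*
$$0\le\Lambda\le Ce^{2\theta h},\qquad B_\theta\le Ce^{-\theta h}(1+\Lambda),$$
*and, for all $q\le q_0$,*
$$\mathcal A\Lambda\le-c\Lambda+C\big(1+e^{2\theta(h-Q)}\big)+C_h/N.$$

*Proof.* For integers $1\le k\le h$ define the admissible functions
$$\chi_k(s)=\big(e^{\eta_+(s-h+k)}+e^{\eta_-(s-h+k)}\big)^{-1}.$$
They satisfy $\chi_k(s)\ge1/2$ for $s\le h-k$, and $\chi_k(s)\le e^{\eta(h-k-s)}$ for every $\eta\in[\eta_-,\eta_+]$. Put
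$$\Lambda_1=\sum_{1\le k\le h}e^{\theta k}\,T_{\lceil\sigma k\rceil}[\chi_k].$$
By the choice of $\sigma$, we have $\Lambda_1\le C\sum_ke^{\theta k}R^{\sigma k}e^{2\eta_+(h-k)}\le Ce^{2\theta h}$.

If $v_j\le v_i\le h-1$ and $k=\lfloor h-v_i\rfloor$, then
$$e^{\theta(h-v_i)}\le4e^\theta e^{\theta k}\chi_k(v_i)\chi_k(v_j).$$
Servers with $v_i>h-1$ contribute at most $e^\theta$ to $e^{\theta h}B_\theta$. Hence $e^{\theta h}B_\theta\le C(1+\Lambda_1)$.

Let $\tilde L=e^{th}L$. Since $t/2\in[\eta_-,\eta_+]$ and $\eta_+\le t$,
$$\langle\chi_k(v)^2\rangle\le e^{-tk}\tilde L,\qquad\langle\chi_k(v)\rangle\le e^{-\eta_+k}(1+\tilde L).$$
The series $\sum_k(e^{\theta-t}\beta^\sigma)^k$ and $\sum_k(e^{\theta-2\eta_+}R^\sigma)^k$ converge, so Lemma 4.3 gives
$$\mathcal A\Lambda_1\le-c\Lambda_1+C(1+\tilde L^2).$$
By Lemma 4.4,
$$\mathcal A(\tilde L^2)\le2\tilde L\,\mathcal A\tilde L+C_h/N\le-c\tilde L^2+Ce^{2t(h-Q)}+C_h/N.$$
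As $e^{2t(h-Q)}\le1+e^{2\theta(h-Q)}$, we may take $\Lambda=\Lambda_1+K\tilde L^2$ with a sufficiently large constant $K$. ∎

### 4.3 Proof of Theorem 4.1

By Lemma 3.1 and Theorem 3.2, it suffices to show that $\limsup_N\mathbb E\bar v\le\ell/\theta+C$. For $\rho<\rho_0$ this follows from Lemma 3.1, so let $\rho\ge\rho_0$.

Fix a constant $q\le\min(q_0,1/8)$ with $4\theta q\le c$, where $c$ is the constant of Lemma 4.5. Let $h\ge0$, and let $o(1)$ refer to $N\to\infty$ with $\rho$ and $h$ fixed. Define
$$g(z)=\log\big(1+e^{2\theta(z-h)}\big),\qquad g=g(\bar v),\qquad Z=g\,e^{2\theta(h-Q)}.$$
Then $0\le g'\le2\theta\min(g,1)$ and $0\le g''\le\theta^2$. By Lemma 3.1, $\mathbb Eg$ is bounded in $N$.

*Step 1: conservation of work.* For a function $\psi$ of $\bar v$,
$$\mathcal A\psi(\bar v)=-(1-I)\psi'(\bar v)+\rho\,\mathbb E_Y\psi'(\bar v+Y/N).$$
Taking first $\psi'=g$ in (2), and then $\psi=g$, gives
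$$\varepsilon\,\mathbb Eg\le\mathbb E[gI]+o(1),\qquad\mathcal Ag\le2\theta Ig+C/N.\tag{7}$$

*Step 2: the quantile is close to the mean.* We claim that
$$\mathbb EZ\le\mathbb Eg+C+o(1).\tag{8}$$
Note that $q(\bar v-Q)\le\langle(\bar v-v)^+\rangle\le\Phi_0$. There are three cases.

- If $Q\ge h$, then $Z\le g$.
- If $\Phi_0\le K_0+1$, then $Z\le e^{2\theta(\bar v-Q)}\le C$.
- Otherwise $g\le1+2\theta\Phi_0/q$, so $Z\le C_h(\Phi_0-K_0)^+$.

Lemma 4.2 now proves (8).

*Step 3: pairs.* An arrival increases $g$ and does not increase $\Lambda$. Therefore
$$\mathcal A(g\Lambda)\le g\mathcal A\Lambda+\Lambda\mathcal Ag\le-cg\Lambda+2\theta Ig\Lambda+C(g+Z)+C_h(1+g)/N.$$
If $I<q$, the second term is at most $cg\Lambda/2$. If $I\ge q$, then $Q=0$, and that term is at most $CZ$ because $\Lambda\le Ce^{2\theta h}$. By (2) and (8), $\mathbb E[g\Lambda]\le C(1+\mathbb Eg)+o(1)$. Lemma 4.5 then gives
$$\mathbb E[gB_\theta]\le Ce^{-\theta h}(1+\mathbb Eg)+o(1).\tag{9}$$

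*Step 4: idle servers.* In the same way, $\mathcal A(gM_\theta)\le g\mathcal AM_\theta+M_\theta\mathcal Ag$. Since $1-\rho d\hat G(\theta)=\varepsilon$, equations (2), (6) and (7) give
$$\mathbb E[gI]\le\mathbb E[g(\varepsilon+2I)M_\theta]+D\,\mathbb E[gB_\theta]+o(1).$$
Moreover $M_\theta\le q+e^{-\theta Q}\le\frac14+e^{-2\theta Q}/q$, so
$$g(\varepsilon+2I)M_\theta\le\tfrac14\varepsilon g+\tfrac12gI+Ce^{-2\theta h}Z.$$
Combining this with (7), (8) and (9), we find a constant $C_1\ge1$, independent of $h$ and $\rho$, such that
$$\varepsilon\,\mathbb Eg\le\tfrac12\varepsilon\,\mathbb Eg+C_1e^{-\theta h}(1+\mathbb Eg)+o(1).$$

Choose $h=\theta^{-1}\log(4C_1/\varepsilon)$. Then $\mathbb Eg\le1+o(1)$. Since $g\ge2\theta(\bar v-h)$,
$$\limsup_{N\to\infty}\mathbb E\bar v\le h+\frac1{2\theta}=\frac\ell\theta+C.\qquad∎$$

## 5 Job variability and the required degree

The threshold $\gamma^*$ depends on $G$. The next theorem shows that some dependence is unavoidable, already for the hyperexponential family considered in [13]. Recall that, by Theorem 4.1, the fully connected network has limiting delay $\ell/\theta+O(1)$.

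**Theorem 5.1.** *Let $d\ge2$, $k\ge1$ and $M\ge1$. There are a two-phase hyperexponential job size distribution with mean one and a constant $C$ such that*
$$\mathbb EW\ge M\ell/\theta-C$$
*for every $\rho<1$ and every balanced network in which each server belongs to at most $k$ sets.*

*Proof.* Call $e$ *heavy* if $w_e\ge d/(2k)$. There are at most $kN/d$ sets, so the heavy ones have total weight at least $N/2$. For a heavy set,
$$\sum_{i\in e}\lambda_i\le d^2-(d-1)w_e\le db,\qquad b:=d-\frac{d-1}{2k}\in(1,d).$$

Suppose that $b\hat G(\eta)<1$. Applying (2) to $\zeta_e=\exp(-\eta\sum_{i\in e}v_i)$ gives
$$d\big(1-b\hat G(\eta)\big)\mathbb E\zeta_e\le\sum_{i\in e}\mathbb P(v_i=0).$$
Choose a heavy set $e$ with probability proportional to $w_e$. By balance and (3), $\mathbb E\zeta_e\le2\varepsilon/(1-b\hat G(\eta))$. Jensen's inequality now yields
$$2d\,\mathbb EV\ge\mathbb E\sum_{i\in e}v_i\ge(\ell-C)/\eta.\tag{10}$$

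Fix $f\in(1/d,1/b)$. Let the two phases have means $x_1<1<x_2$ and carry fractions $f$ and $1-f$ of the work, so that $f/x_1+(1-f)/x_2=1$. Then
$$\frac f{1+\alpha}\le\hat G(\alpha)=\frac f{1+\alpha x_1}+\frac{1-f}{1+\alpha x_2}\le f+\frac1{1+\alpha x_2}.$$
The left inequality shows that $\theta\ge df-1$ for every $x_2$. Put $\eta=(df-1)/(2dM)$. The right inequality shows that $b\hat G(\eta)<1$ once $x_2$ is large. The claim follows from (10) and Lemma 3.1. ∎

## 6 Exponential job sizes

For exponential job sizes and $d=2$, expansion can be replaced by a much weaker condition. In this section the network is a simple $\Delta$-regular graph with $w_e=2/\Delta$ on each edge. A job that finds both of its servers idle joins the one that has been idle longer. Here $\theta=1$, and by [13],
$$\mathbb EW_{\rm mf}=-\rho^{-2}\log(1-\rho^2)-1\sim\ell\qquad\text{as }\rho\to1.$$

Let $\Gamma$ be an infinite connected vertex-transitive graph of degree $\Delta$. Finite graphs $\Gamma_n$ *converge locally* to $\Gamma$ if, for every $r$, the fraction of vertices whose rooted $r$-ball is isomorphic to that of $\Gamma$ tends to one. Let $\underline W(\rho)$ and $\overline W(\rho)$ be the lower and upper limits of $\mathbb EW$ along such a sequence.

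**Theorem 6.1.** *Let $d=2$, let the job sizes be exponential, and let ties go to the longest idle server. Suppose that the $\Delta$-regular graphs $\Gamma_n$ converge locally to $\Gamma$.*

1. *If simple random walk on $\Gamma$ is transient, then $\underline W(\rho)\sim\overline W(\rho)\sim\ell$ as $\rho\to1$.*
2. *If it is recurrent, then $\liminf_{\rho\to1}\underline W(\rho)/\ell>1$.*

### 6.1 Joint workload distribution

Let $u_i$ be the workload of server $i$ if it is busy, and minus its elapsed idle time otherwise. Thus $v_i=u_i^+$. All coordinates decrease at rate one, and an arrival replaces the smaller coordinate $u_i$ on its edge by $u_i^++X$.

The following is the workload counterpart of the product form of Adan and Weiss [2]; see also [1, 3].

**Lemma 6.2.** *The stationary density of $u$ is $p\propto e^{-H}$, where*
$$H(u)=\frac\rho\Delta\sum_{\{i,j\}}|u_i-u_j|+\sum_iU(u_i),\qquad U(x)=\varepsilon x+x^-,$$
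*the first sum runs over the edges, and $x^-=\max(-x,0)$.*

*Proof.* We can also write $H=\sum_iu_i^+-\frac{2\rho}\Delta\sum_{\{i,j\}}\min(u_i,u_j)$. Hence, almost everywhere,
$$\partial_i\log p=\lambda_i(u)-1_{\{u_i>0\}}.\tag{11}$$
Suppose that the state just before an arrival has density $p$. Let $u^{i,y}$ be $u$ with its $i$-th coordinate replaced by $y$. The density $p^*$ just after the arrival satisfies
$$\rho Np^*(u)=\sum_{i:u_i>0}e^{-u_i}\int_{-\infty}^{u_i}\lambda_i(u^{i,y})\,p(u^{i,y})\,e^{y^+}dy.$$
By (11), the integrand is the derivative of $p(u^{i,y})e^{y^+}$, so each summand equals $p(u)$. Summing (11) over $i$ then shows that $\rho Np^*=\rho Np-\sum_i\partial_ip$. The density just before the next arrival is therefore
$$\int_0^\infty\rho Ne^{-\rho Ns}p^*(u+s\mathbf 1)\,ds=p(u).$$

For uniqueness, note that the following has positive probability from any state. All servers become idle, and then $N$ jobs of size above one arrive within a unit of time, each on an edge containing the longest idle server. Every server receives one of these jobs. The chain is thus irreducible with respect to Lebesgue measure on $(1,\infty)^N$. Since arrivals are Poisson, $p$ is also the time-stationary density. ∎

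*Remark.* This is the continuous solid-on-solid model of a random surface above a soft wall, in a field of strength $1-\rho$. The growth of the delay corresponds to the entropic repulsion studied on lattices by Bricmont, El Mellouki and Fröhlich [5].

### 6.2 Transient graphs

The first lemma is a Gaussian domination bound in the spirit of [11].

**Lemma 6.3.** *Let $x_1,\dots,x_n$ be linear forms spanning the dual of $\mathbb R^N$, and let $\nu$ have density proportional to $\exp(-\sum_k|x_k(u)|)$. If $|a_k|<1$ for all $k$, then*
$$\mathbb E_\nu\exp\Big(\sum_ka_kx_k(u)\Big)\le\prod_k(1-a_k^2)^{-1}.$$

*Proof.* Let $E\subset\mathbb R^n$ be the image of $u\mapsto(x_k(u))_k$, and let $f_a(x)=\prod_ke^{-|x_k|+a_kx_k}$. By Fourier inversion, the expectation equals
$$\frac{\int_Ef_a}{\int_Ef_0}=\frac{\int_{E^\perp}\hat f_a}{\int_{E^\perp}\hat f_0},\qquad\hat f_a(y)=\prod_k\frac2{1-(a_k-\mathrm iy_k)^2}.$$
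The function $\hat f_0$ is positive. It is integrable on $E^\perp$, as one sees by keeping a set of coordinates that parametrizes $E^\perp$. Finally,
$$|1-(a-\mathrm iy)^2|\ge1-a^2+y^2\ge(1-a^2)(1+y^2),$$
so $|\hat f_a|\le\hat f_0\prod_k(1-a_k^2)^{-1}$. ∎

A *flow* is an antisymmetric function $\phi$ on directed edges. Its divergence at $i$ is $\sum_j\phi_{ij}$. Fix a vertex $o$ of $\Gamma$.

**Lemma 6.4.** *Let $\Gamma$ be transient and $\beta>0$. There is a $B<\infty$ such that, for every $\tau>0$, there are a finitely supported flow $\phi$ and a probability vector $\mu$ with*
$$\operatorname{div}\phi=\delta_o-\mu,\qquad\max|\phi|\le\frac{1+\beta}\Delta,\qquad\sum_{\{i,j\}}\phi_{ij}^2\le B,\qquad\sum_i\mu_i^2\le\tau.$$

*Proof.* Every finite nonempty set $A$ has at least $\Delta$ boundary edges. We recall Mader's argument [15]. Among the sets minimizing $|\partial A|$, take one of least size. If an automorphic image $A'$ meets $A$, then
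$$|\partial(A\cap A')|+|\partial(A\cup A')|\le2|\partial A|$$
forces $A'=A$. So all vertices of $A$ have the same number $k\ge1$ of neighbors outside $A$, and $|\partial A|=k|A|\ge k(\Delta-k+1)\ge\Delta$.

By Menger's theorem, for every $M$ there are $\Delta$ edge-disjoint simple paths of length $M$ starting at $o$. Choose one uniformly and follow it for a number of steps that is uniform on $\{1,\dots,M\}$. Let $\psi$ be the expected flow and $a$ the law of the endpoint. Then $\operatorname{div}\psi=\delta_o-a$, $|\psi|\le1/\Delta$ and $a\le1/M$.

Let $P$ be the random walk operator of $\Gamma$ and $p_s=\sup_{i,j}(P^s)_{ij}$. By the Cauchy–Schwarz inequality and transitivity, $p_{2s+1}\le p_{2s}=(P^{2s})_{oo}$. Transience thus gives $\sum_sp_s<\infty$. Fix $M$ with $\sum_s\min(1/M,p_s)\le\beta$.

Put $y=\sum_{s<T}P^sa$, so that $0\le y\le\beta$. The flow $\psi'_{ij}=(y_i-y_j)/\Delta$ has divergence $a-P^Ta$ and satisfies $|\psi'|\le\beta/\Delta$. Its sum of squares is $y^{\mathsf T}(a-P^Ta)/\Delta\le\beta/\Delta$. Take $\phi=\psi+\psi'$ and $\mu=P^Ta$, with $T$ so large that $p_T\le\tau$. ∎

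*Proof of Theorem 6.1(1).* The lower bound is Theorem 3.2. For the upper bound, fix $t\in(0,1)$ and $\beta>0$ with $t(1+\beta)<1$, and let $\rho$ be close to one. Let $\nu$ have density proportional to
$$\exp\Big(-\frac\rho\Delta\sum_{\{i,j\}}|u_i-u_j|-\varepsilon^2\sum_i|u_i|\Big).$$

Take $\phi$ and $\mu$ from Lemma 6.4 with $\tau=\varepsilon^4/2$. They can be copied to the neighborhood of all but a vanishing fraction of the vertices $o$ of $\Gamma_n$. At such a vertex,
$$u_o=\sum_{\{i,j\}}\phi_{ij}(u_i-u_j)+\sum_i\mu_iu_i.$$
Lemma 6.3 gives
$$\mathbb E_\nu e^{-tu_o}\le\prod_{\{i,j\}}\Big(1-\frac{t^2\Delta^2\phi_{ij}^2}{\rho^2}\Big)^{-1}\prod_i\Big(1-\frac{t^2\mu_i^2}{\varepsilon^4}\Big)^{-1}\le C.$$
The constant does not depend on $\rho$, because $t\Delta|\phi_{ij}|/\rho$ stays bounded away from one, $\sum\phi_{ij}^2\le B$, and the second product is at most 2.

For $h=\ell/t$ it follows that $\mathbb E_\nu(u_o+h)^-\le C\varepsilon/t$. At every vertex, Lemma 6.3 also gives $\mathbb E_\nu e^{-\varepsilon^2u_o/2}\le4/3$. The exceptional vertices therefore contribute $o(1)$ to the average of $\mathbb E_\nu(u_o+h)^-$ as $n\to\infty$.

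Let $\nu_h$ be $\nu$ shifted by $h\mathbf 1$. Then $p\propto e^{-N\Psi}\nu_h$ with $\Psi=\langle U(u)-\varepsilon^2|u-h|\rangle$. Reweighting by a decreasing function of $\Psi$ lowers its mean, so $\mathbb E_p\Psi\le\mathbb E_{\nu_h}\Psi$. Using $U(x)\ge\varepsilon|x|$ and $\mathbb E_\nu u_i=0$, we obtain
$$(\varepsilon-\varepsilon^2)\,\mathbb EV-\varepsilon^2h\le\varepsilon h+C\varepsilon/t+o(1).$$
Hence $\limsup_{\rho\to1}\overline W(\rho)/\ell\le1/t$. Now let $t\uparrow1$. ∎

### 6.3 Recurrent graphs

A recurrent vertex-transitive graph has at most quadratic growth: its balls of radius $r\ge1$ contain $O(r^2)$ vertices [23, Section 5]. We combine this with a shift argument of Mermin–Wagner type [20].

*Proof of Theorem 6.1(2).* Let $F_i$ be the cdf of $u_i$ and $F=\frac1N\sum_iF_i$, so that $F(0)=\varepsilon$. By (11), $|\partial_i\log p|\le2$, and $\partial_i\log p\le1$ when $u_i>0$. This has two consequences.

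First, the conditional density of $u_i$ given the other coordinates is at most one. Hence so is the density of $u_i-u_j$. Second, $F_i'(0)\le2F_i(0)$ and $F_i'(s)\le e^sF_i'(0)$ for $s\ge0$. Therefore
$$F_i(s)\le2F_i(0)e^{s^+}\qquad\text{for all }s.\tag{12}$$

For a deterministic vector $y\ge0$, the relative entropy of the law of $u-y$ with respect to that of $u$ is $\mathcal K(y)=\mathbb E[H(u-y)-H(u)]$. Since $\mathbb E\,\partial_iH=0$, we may subtract the first-order Taylor term from each summand of $H$. By the density bound, the remainder for $|u_i-u_j|$ has mean at most $(y_i-y_j)^2$. The remainder for $U(u_i)$ is $(y_i-u_i)^+1_{\{u_i>0\}}$, with mean at most $\int_0^{y_i}F_i$. Thus
$$\mathcal K(y)\le\frac1\Delta\sum_{\{i,j\}}(y_i-y_j)^2+2\sum_{i:y_i>0}F_i(0)e^{y_i}.\tag{13}$$

Let $r=\varepsilon^{-1/2}$ and $0<a\le1$. Choose a vertex $o$ of $\Gamma_n$ uniformly, and put
$$y_i=a\log^+\frac r{1+\operatorname{dist}(o,i)},\qquad\text{so that }y_o=a\ell/2.$$
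On a ball of radius $r$ in $\Gamma$, quadratic growth gives
$$\sum_i(1+\operatorname{dist}(o,i))^{-2}=O(1+\log r),\qquad\sum_i(1+\operatorname{dist}(o,i))^{-1}=O(r).$$
Average (13) over $o$, and interchange the sums over $o$ and $i$ in its last term. Local convergence and $\varepsilon r^2=1$ show that, for large $n$, the average $\bar{\mathcal K}$ satisfies
$$\bar{\mathcal K}\le C_2(a^2\ell+1),$$
where $C_2\ge1$ depends only on $\Gamma$.

Let $m$ be the median of $F$. The event that coordinate $o$ is at most $m-a\ell/2$ has probability $1/2$ for $u-y$, and probability $F(m-a\ell/2)$ for $u$. The data processing inequality and (12) give
$$\tfrac14e^{-2\bar{\mathcal K}}\le F(m-a\ell/2)\le2\varepsilon\,e^{(m-a\ell/2)^+}.$$
With $a=1/(8C_2)$, this implies $m\ge(1+a/4)\ell-O(1)$ for large $\ell$. Using (12) once more,
$$\mathbb EV=\int_0^\infty(1-F)\ge\int_0^\ell(1-2\varepsilon e^s)\,ds+\frac{m-\ell}2\ge\Big(1+\frac a8\Big)\ell-O(1).$$
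Lemma 3.1 completes the proof. ∎

## 7 Conclusions

The logarithmic delay of LL($d$), including its leading constant, does not require connectivity that grows with the system or with the load. For job sizes with finite variance, sufficiently good balanced expanders of fixed degree come within an additive constant of the fully connected system. More variable job sizes can force a higher degree. In the exponential two-choice model of Section 6, transience is exactly what is needed to match the mean-field delay to first order.

The threshold $\gamma^*$ is only a sufficient condition, and we do not expect it to be sharp. It remains open to find the smallest sufficient degree for a given job size distribution, to treat infinite variance, and to extend the transience criterion to $d\ge3$ or to uniform tie-breaking.
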